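# THE RANGE OF WEAK CONSISTENCY OF THE MODIFIED BAYESIAN INFORMATION CRITERION UNDER NON-NORMAL ERRORS

Claude

*Autonomous unpublished manuscript*

*Abstract.* We study sparse linear regression with $p_n\geq n$ regressors, $p_{0n}$ nonzero coefficients, $p_{0n}\ln p_n=o(n)$, and i.i.d. centred errors of finite variance. The search is limited to models of size at most $kp_{0n}$, and consistency is required for every design satisfying the identifiability condition of Luo and Chen. We show that Szulc's consistency theorems for mBIC and mBIC2 extend to an error distribution if and only if it is strictly subgaussian. For every non-normal distribution of this kind we find the boundary of consistency of mBIC, apart from the critical order itself, in terms of Shannon's distortion–rate function. For uniform errors it lies at $p_{0n}(\ln p_n)^2\asymp n\ln n$. With $p_{0n}$ fixed, only normal errors give consistency at $\ln p_n\sim n^a$ for all $0<a<1$.

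**2000 AMS Mathematics Subject Classification:** Primary: 62J05; Secondary: 94A34.

**Key words and phrases:** Sparse linear regression, mBIC, mBIC2, consistency, strictly subgaussian distribution, distortion–rate function.

## 1. INTRODUCTION

When a regression model is chosen from a very large set of variables, some irrelevant variables fit the noise well by chance. The criterion mBIC [5] guards against this by charging about $2\ln p_n+\ln n$ for each regressor, and mBIC2 [9] charges somewhat less. Szulc [15] proved that, for normal errors and under an identifiability condition, mBIC is weakly consistent if $p_{0n}\ln p_n=o(\sqrt n)$, and mBIC2 if $p_{0n}^2\ln p_n=o(\sqrt n)$.

Under normal errors the best irrelevant variable can gain about $2\ln p_n$, so the penalty has a reserve of order only $\ln n$. We ask how far the distribution of the errors and the growth condition can be relaxed before this reserve is used up.

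There are three cases. If the errors are not strictly subgaussian, both criteria fail on some designs with polynomially many regressors. If they are strictly subgaussian but not normal, Szulc's theorems remain true, but there is a barrier further out. Let $2m$ be the order of the first nonzero cumulant beyond the variance. If $m=2$, or under a separation condition on the Laplace transform, the barrier for mBIC is

$$p_{0n}^{m-1}(\ln p_n)^m\asymp n^{m-1}\ln n.$$

Finally, for normal errors and fixed $p_{0n}$, no power $\ln p_n\sim n^a$ with $a<1$ is a barrier.

The reason is that normal noise is the hardest noise to compress. For strictly subgaussian errors we compute the additional fit that the worst design can obtain, with its exact leading constant, whenever it is of larger order than the reserve.

## 2. MODIFIED VERSIONS OF BIC AND THE ERROR DISTRIBUTION

The model is

$$y=X\beta+\boldsymbol\epsilon,\qquad \boldsymbol\epsilon=(\epsilon_1,\ldots,\epsilon_n)^T,\tag{2.1}$$

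where $X$ is an $n\times p$ matrix and the $\epsilon_i$ are independent copies of a variable $\epsilon$. Its distribution $F$ does not depend on $n$ and has mean zero and finite positive variance. By scale invariance we take the variance to be one. We usually omit the index $n$.

Let $s_0$ be the support of $\beta$, $v(s)$ the size of a set $s$, and $p_0=v(s_0)$. Let $H(s)$ be the projection on the span of the columns in $s$, and $RSS(s)=\|y-H(s)y\|^2$. The criteria are

$$mBIC(s)=n\ln RSS(s)+v(s)\ln n+2v(s)\ln(p/c),\tag{2.2}$$

$$mBIC2(s)=n\ln RSS(s)+v(s)\ln n+2v(s)\ln p-2\ln(v(s)!),\tag{2.3}$$

where $c>0$ is fixed.

Two characteristics of $F$ will matter. The first is

$$\gamma=\sup_{\lambda\neq0}2\lambda^{-2}\ln Ee^{\lambda\epsilon}\in[1,\infty].$$

The distribution is *strictly subgaussian* if $\gamma=1$ (see [3]). Normal, uniform and Rademacher errors are examples. The second is the distortion–rate function and its deviation from the normal one:

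$$D(R)=\inf\{E(\epsilon-V)^2:I(\epsilon;V)\leq R\},\qquad \delta(R)=-\tfrac12\ln D(R)-R.\tag{2.4}$$

Here $I$ is mutual information, and the infimum runs over joint laws with first marginal $F$. It is classical that the infimum is attained, that $D$ is convex and nonincreasing with $D(0)=1$, and that $D(R)\leq e^{-2R}$, with equality for normal $F$ ([2], [7]). Thus $\delta\geq0$.

In 2011, Luo and Chen [13] proved consistency of the related criterion EBIC [6] for normal errors and growing $p_0$, and Szulc [15] adapted their method. In 2012, Kim et al. [10] gave sufficient conditions for general criteria, in which the admissible dimension depends on the tails of the errors. In 2014, Szulc [16] treated criteria of mBIC type under subgaussian errors. For the penalties exactly as in (2.2) and (2.3), Theorem 3.1 below shows that even bounded errors are not enough. Maximal spurious correlations were studied by Fan et al. [8] for random designs, and by Zhang [20] for arbitrary designs and a normal response.

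The view of sparse regression as lossy compression is known; see [17]. Our upper bound starts from Csiszár's optimality condition [7], as do the converse coding theorems in [11] and [12]. Those theorems concern a fixed distortion level and have fluctuations of order $\sqrt n$. Here the rate tends to zero and the reserve is only $\ln n$ per variable. The required accuracy is possible because the leading fluctuations cancel in a ratio of residual sums of squares.

## 3. LIMITS OF WEAK CONSISTENCY OF MBIC AND MBIC2

Fix $k>1$ and put $k_n=kp_0$. Throughout this section we assume

$$p\geq n,\qquad p_0\ln p=o(n),\qquad J:=\lfloor k_n\rfloor-p_0\geq1.$$

Let $\Delta(s)=\|(I_n-H(s))X\beta\|^2$. The following assumption is the one used in [13] and [15].

IDENTIFIABILITY CONDITION:

$$\min\Big\{\frac{\Delta(s)}{p_0\ln p}:s_0\not\subset s,\ v(s)\leq k_n\Big\}\to\infty.\tag{3.1}$$

Consider the probability that $s_0$ is the unique minimizer of a criterion among models of size at most $k_n$. Given $F$ and the sequences $p,p_0$, the criterion is *consistent* if this probability tends to one for every sequence $(X,\beta)$ satisfying (3.1). It *fails* if the probability tends to zero for some such sequence.

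For $1\leq j\leq J$ put

$$T_j=\max_{s\supset s_0,\ v(s)=p_0+j}n\ln\frac{RSS(s_0)}{RSS(s)},\qquad R_j=\frac{j\ln p}{n},\qquad \delta_j=\delta(R_j).$$

Adding $j$ variables to $s_0$ raises the penalty of mBIC by $j(2\ln p+\ln n+O(1))$. For mBIC2 the increase lies between $j(2\ln p+\ln n-2\ln k_n)$ and $j(2\ln p+\ln n)$.

In the counterexamples of Theorems 3.1–3.3, the true columns are the first $p_0$ coordinate vectors, with coefficients equal to $n$. All other columns vanish in the first $p_0$ rows. Then $\Delta(s)\geq n^2$ for $s\not\supset s_0$, so (3.1) holds and only the remaining rows need to be described. The letter $C$ denotes constants depending at most on $F$ and $k$.

We first dispose of models which omit a true variable, along the lines of [13].

**LEMMA 3.1.** *Assume $\gamma<\infty$ and (3.1). With probability tending to one, both criteria prefer $s_0$ to every $s\not\supset s_0$ with $v(s)\leq k_n$.*

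Proof. We have $Ee^{u^T\boldsymbol\epsilon}\leq e^{\gamma\|u\|^2/2}$. Let $\Pi$ be a projection of rank $r$ and $0<\theta<1$. Integration over $u\sim\mathcal N(0,\theta\Pi/\gamma)$ gives

$$E\exp\big(\theta\|\Pi\boldsymbol\epsilon\|^2/(2\gamma)\big)\leq(1-\theta)^{-r/2}.\tag{3.2}$$

By a union bound, $\|H(s\cup s_0)\boldsymbol\epsilon\|^2=O_P(p_0\ln p)$ uniformly in $v(s)\leq k_n$. Hence

$$RSS(s)=RSS(s\cup s_0)+\|(H(s\cup s_0)-H(s))y\|^2\geq RSS(s_0)+\tfrac12\Delta(s)-O_P(p_0\ln p).$$

Since $RSS(s_0)/n\to1$ in probability, (3.1) gives $n\ln(RSS(s)/RSS(s_0))>5p_0\ln p$ for all the models in question, with probability tending to one. For large $n$ all penalties are nonnegative, and that of $s_0$ is at most $4p_0\ln p$. ■

The first theorem rests on standard large deviation arguments. It shows that without strict subgaussianity the number of regressors can be at most polynomial.

**THEOREM 3.1.** *Let $1<\gamma\leq\infty$. If $\limsup 2(\gamma-1)\ln p/\ln n<1$, then mBIC is consistent. If $\liminf 2(\gamma-1)\ln p/\ln n>1$, then mBIC and mBIC2 fail.*

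Proof. In the first case $\gamma<\infty$ and $\ln p=O(\ln n)$. Apply (3.2) to $H(s)-H(s_0)$, with $\theta$ arbitrarily close to one. A union bound over $j$ and over at most $p^j$ models gives

$$T_j\leq(2\gamma+o_P(1))j\ln p\quad\text{uniformly in }j\leq J.\tag{3.3}$$

Consistency follows from Lemma 3.1.

In the second case choose a finite $\gamma'\in(1,\gamma)$ for which the hypothesis still holds. There are $\lambda$ and $M$ such that $A:=E[e^{\lambda\epsilon};|\epsilon|\leq M]>e^{\gamma'\lambda^2/2}$. Put

$$f(z)=A^{-1}e^{\lambda z}\mathbf 1_{\{|z|\leq M\}},\qquad x=E\epsilon f(\epsilon),\qquad K=Ef(\epsilon)\ln f(\epsilon).$$

Then $0\leq K<\lambda x-\gamma'\lambda^2/2\leq x^2/(2\gamma')$. For $l=2\gamma'x^{-2}\ln p$ we therefore have $lK=\rho\ln p$ with a fixed $\rho<1$.

Fill the remaining rows of the false columns with independent Bernoulli variables of mean $\theta=l/(n-p_0)\to0$. For one column $\xi$, consider the tilted law under which, given the errors, $\xi_i$ has mean $\theta f(\epsilon_i)$. Under this law $\|\xi\|^2$, $\xi^T\boldsymbol\epsilon$ and the log-likelihood ratio have means $l$, $lx$ and $lK+o(l)$, and variances $O(l)$.

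Chebyshev's inequality and a change of measure now show the following. For errors in a set of probability tending to one, the event

$$\|\xi\|^2=(1+o(1))l,\qquad \xi^T\boldsymbol\epsilon=(1+o(1))lx$$

has conditional probability at least $p^{-\rho-o(1)}$ under the original law. So some false column satisfies it with probability tending to one, and $T_1\geq(2\gamma'+o_P(1))\ln p$. This exceeds both penalty increments. By Fubini's theorem the designs can be taken deterministic. ■

We now turn to strictly subgaussian errors. Let $\varphi_d$ be the density of $\mathcal N(0,d)$, and let $g(x)=x-1-\ln x$. Part (a) of the next lemma is Csiszár's condition. The decomposition in (b) is what controls the fluctuations.

**LEMMA 3.2.** *Let $\gamma=1$ and let $R>0$ be sufficiently small. Then $D(R)\geq1-2R$ and $\delta(R)\leq2R^2$. Moreover, there are $d\in[1-CR,1]$ and a distribution $Q$ such that the functions*

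$$q=Q*\varphi_d,\qquad w=\ln(q/\varphi_1),\qquad \iota(z,v)=\ln\big(\varphi_d(z-v)/q(z)\big)$$

*have the following properties.*

(a) *$E[\varphi_d(\epsilon-v)/q(\epsilon)]\leq1$ for all real $v$.*

(b) *$\delta(R)=Ew(\epsilon)+\frac12g(D(R)/d)$, and both terms are nonnegative. In particular, $|D(R)/d-1|\leq C\sqrt{\delta(R)}$.*

(c) *$w(z)\leq z^2/2+1$. For $B>0$ and $n\geq3$,*

$$E\min(w(\epsilon),B)^2\leq(B+2)\delta(R),\qquad Ew(\epsilon)^2\leq C(\delta(R)\ln n+n^{-2}).$$

(d) *If $V$ has conditional law $e^{\iota(\epsilon,v)}Q(dv)$, then $\iota(\epsilon,V)$ and $(\epsilon-V)^2$ have means $R$ and $D(R)$, and variances at most $C$.*

(e) *$\sqrt{\delta(R+h)}\leq\sqrt{\delta(R)}+Ch$ for $0<h\leq R$.*

Proof. The Donsker–Varadhan inequality and $\gamma=1$ give $E(\epsilon V-V^2/2)\leq I(\epsilon;V)$. Hence $D(R)\geq1-2R$ and $\delta(R)\leq2R^2$.

Let $-2d$ be a subgradient of $D$ at $R$. Convexity, $D(0)=1$ and the bound just proved give $d\leq1$. Also $d>0$, because $D(R)>0$ and $D$ tends to zero at infinity. Let $V$ attain $D(R)$ and let $Q$ be its law. By the choice of $d$, we have $I(\epsilon;V)=R$, and $V$ minimizes

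$$\mathcal J(V')=I(\epsilon;V')-E\ln\varphi_d(\epsilon-V').$$

For a law $Q'$ put $q'=Q'*\varphi_d$ and $G_{Q'}(dv|z)=\varphi_d(z-v)Q'(dv)/q'(z)$. With $\mathcal K$ denoting relative entropy,

$$E\mathcal K(P_{V'|\epsilon}\|Q')-E\ln\varphi_d(\epsilon-V')=-E\ln q'(\epsilon)+E\mathcal K\big(P_{V'|\epsilon}\|G_{Q'}(\cdot|\epsilon)\big).$$

The first term is at least $I(\epsilon;V')$, with equality when $Q'$ is the law of $V'$. Drawing $V'$ from $G_{Q'}$, we obtain

$$-E\ln q'(\epsilon)\geq\mathcal J(V)=-E\ln q(\epsilon)+E\mathcal K\big(P_{V|\epsilon}\|G_Q(\cdot|\epsilon)\big).$$

The choice $Q'=Q$ shows that $V$ has the conditional law in (d). It also follows that $Q$ maximizes $E\ln q'(\epsilon)$. Mix $Q$ with a point mass at $v$ and let the weight of that mass tend to zero. Fatou's lemma gives (a).

Integrating (a) over $v\sim\mathcal N(0,1-d)$ yields $Ee^{-w(\epsilon)}\leq1$, so $Ew(\epsilon)\geq0$. We get (b) by taking expectations in

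$$\iota(z,v)+w(z)=-\tfrac12\ln d+\frac{z^2}{2}-\frac{(z-v)^2}{2d}.\tag{3.4}$$

The bound $d\geq1-CR$ follows from (b).

The first claim in (c) holds because $q\leq\varphi_d(0)$. For the second, put $u(x)=e^{-x}-1+x$. Then $\min(x,B)^2\leq(B+2)u(x)$ and $Eu(w(\epsilon))\leq Ew(\epsilon)\leq\delta(R)$. For the third, take $B=5\ln n$. The event $w(\epsilon)>B$ implies $\epsilon^2>8\ln n$, which has probability at most $2n^{-4}$, and the Cauchy–Schwarz inequality applies.

The bounds $Ee^{-w}\leq1$, $Ee^{-\iota}\leq1$, $w\leq\epsilon^2/2+1$ and $\iota\leq\epsilon^2/2+1-w$ show that $w$ and $\iota$ have uniformly bounded second moments. Together with (3.4), this proves (d).

Finally, $D(R+h)\geq D(R)-2dh$ and (b) give $\delta(R+h)\leq\delta(R)+C(h\sqrt{\delta(R)}+h^2)$, which implies (e). ■

Let $w_j$ be the function $w$ at $R=R_j$, and put $W_j=\sum_{i=1}^nw_j(\epsilon_i)$. By Lemma 3.2,

$$0\leq EW_j\leq n\delta_j,\qquad \operatorname{Var}W_j\leq C(n\delta_j\ln n+1).\tag{3.5}$$

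**LEMMA 3.3.** *Let $\gamma=1$. For any sequence of designs, uniformly in $j\leq J$,*

$$e^{-T_j/n}\geq D(R_j)-(1+o_P(1))U_j/n,$$

*where $U_j=j\ln\ln p+2(W_j-EW_j)^++O_P(j+\sqrt{n\delta_j})$ is nonnegative. Consequently, over any range of $j$ on which $U_j=o_P(n)$ uniformly,*

$$T_j\leq2j\ln p+2n\delta_j+(1+o_P(1))U_j.\tag{3.6}$$

Proof. Take $d,q$ at $R_j$, and write $D=D(R_j)$ and $b=\ln p$. Fix $s\supset s_0$ of size $p_0+j$. Let $N\geq n-p_0$ be the rank of $I_n-H(s_0)$, and $r\leq j$ the rank of $H(s)-H(s_0)$. Define $\tau$ and $x$ by

$$RSS(s_0)=N\tau,\qquad RSS(s)=N\tau x.$$

The quadratic form $RSS(s_0)$ has mean $N$ and variance $O(n)$, so $N(\tau-1)=O_P(\sqrt n)$.

By Lemma 3.2(a), $\prod_i\varphi_d(\epsilon_i-v_i)/q(\epsilon_i)$ has expectation at most one for every $v\in\mathbb R^n$. Integrate over a centred normal $v$ with covariance

$$(1-d)H(s_0)+(b-d)\big(H(s)-H(s_0)\big).$$

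The numerator becomes a normal density with variance $1$ on the span of the true columns, $b$ in the $r$ added directions, and $d$ elsewhere. Dividing it by the standard normal density, we get $Ee^{L(x)/2-W_j}\leq1$, where

$$L(x)=-(N-r)\ln d-r\ln b+N\tau\Big(1-\frac xd-\frac{1-x}{b}\Big).$$

By Markov's inequality, $L(x)/2-W_j\leq j\ln p+jM$ for all $j$ and $s$, except with probability at most $\sum_{j\geq1}e^{-jM}$. Thus, uniformly,

$$L(x)\leq2nR_j+2W_j+O_P(j).$$

Lemma 3.2(b) says that $-\ln d+1-D/d=2R_j+2Ew_j(\epsilon)$. Therefore

$$L(D)=2N\big(R_j+Ew_j(\epsilon)\big)+N(\tau-1)\Big(1-\frac Dd\Big)+r\ln\frac db-\frac{N\tau(1-D)}b.$$

Use $p_0R_j=o(j)$, $1-D\leq2R_j$ and $|1-D/d|\leq C\sqrt{\delta_j}$ to obtain

$$L(D)\geq2nR_j+2EW_j-j\ln\ln p-O_P(j+\sqrt{n\delta_j}).$$

Hence $L(x)-L(D)\leq U_j$. The function $L$ is affine with slope $-n(1+o_P(1))$, which proves the first claim. Taking logarithms gives (3.6). ■

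The second theorem identifies the largest spurious fit that a design can produce.

**THEOREM 3.2.** *Let $\gamma=1$, and let $j=j_n\leq J$ satisfy $n\delta_j/(j\ln n)\to\infty$. Then, for every sequence of designs,*

$$T_j\leq2j\ln p+(2+o_P(1))\,n\,\delta\Big(\frac{j\ln p}{n}\Big).\tag{3.7}$$

*Equality holds for some sequence $(X,\beta)$ satisfying (3.1).*

Proof. By (3.5), $U_j=o_P(n\delta_j)$. Since $\delta_j\to0$, (3.6) gives (3.7).

For the construction we use the following covering theorem ([14], [18]): for $l\geq9$ and $r>1$, a ball in $\mathbb R^l$ can be covered by at most $Cl^3r^l$ balls whose radius is $r$ times smaller.

Write $R=R_j$ and $\delta=\delta_j$. Divide the last $n-p_0$ rows into $j$ blocks whose lengths differ by at most one. Each length $l$ satisfies $lR=\ln p+o(1)$ and $l\delta/\ln n\to\infty$. Put

$$h=\sqrt{(\ln n)/l},\qquad R'=R-2h,\qquad A=lR-8\ln n.$$

Then $h^2=o(\delta)$ and $h=o(R)$. By Lemma 3.2(e), $\delta(R')\geq(1-o(1))\delta$. Take $d,Q,w,\iota$ at the rate $R'$.

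*Step 1: a first approximation of the errors.* Call $(z,v)\in\mathbb R^l\times\mathbb R^l$ good if

$$\frac1l\sum\iota(z_i,v_i),\qquad \frac{\|z\|^2}l,\qquad \frac{\|z-v\|^2}l$$

are within $h$ of $R'$, $1$ and $D(R')$, respectively, and if

$$\sum w(z_i)\geq lEw(\epsilon)-\eta_nl\delta(R').$$

Let $\eta_n\to0$ slowly enough. By Lemma 3.2(c), (d) and Chebyshev's inequality, $l$ independent copies of $(\epsilon,V)$ form a good pair with probability tending to one.

Identity (3.4) gives

$$\frac l2\ln\frac{\|z\|^2}{\|z-v\|^2}=\sum\iota(z_i,v_i)+\sum w(z_i)+\frac l2g\Big(\frac{\|z-v\|^2}{ld}\Big)-\frac l2g\Big(\frac{\|z\|^2}l\Big).$$

For a good pair the last term is $O(lh^2)$. By convexity and Lemma 3.2(b), the preceding term is at least $\frac l2g(D(R')/d)-Clh\sqrt{\delta(R')}$. Thus

$$\frac l2\ln\frac{\|z\|^2}{\|z-v\|^2}\geq a+(1-o(1))l\delta,\qquad a:=\Big\lceil\sum\iota(z_i,v_i)\Big\rceil.\tag{3.8}$$

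We call $a$ the level of the pair. Since $h=o(R)$ and $lh/\ln n\to\infty$, we have $1\leq a<A$.

Let $z$ be the error vector of the block. With probability tending to one, the good partners $v$ of $z$ have conditional probability at least $1/2$. Those of some level $a$ then have conditional probability at least $1/(2A)$, and so $Q^{\otimes l}$-measure at least $e^{-a}/(2A)$.

Draw $v^1,v^2,\ldots$ independently from $Q^{\otimes l}$, independently of the errors. Say that the block succeeds if, for some $a$, one of the first $\lceil ne^a\rceil$ vectors is a good partner of level $a$. Since $A=o(n)$, each block succeeds with probability $1-o(1)$.

*Step 2: using the remaining columns.* Take every integer $0\leq a<A$, every $v$ among $0,v^1,\ldots,v^{\lceil ne^a\rceil}$, and every integer $1\leq i\leq2l$. Cover the ball with centre $v$ and radius $\sqrt i$ by balls of radius $\sqrt i\,e^{-(A-a)/l}$. Use all their centres, extended by zero outside the block, as columns.

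This takes at most $Cn^6e^A=O(p/n^2)$ columns per block, and $o(p)$ in total. The remaining false columns are arbitrary in the last $n-p_0$ rows.

By Bernstein's inequality and $l/\ln n\to\infty$, we have $\|z\|^2/l\to1$ in probability uniformly over the blocks. Taking $v=0$, $a=0$ and $i=\lceil\|z\|^2\rceil$, we find in every block a column $x$ with

$$\|z-x\|^2\leq\|z\|^2e^{-2R+o(\delta)}.$$

In a successful block take instead the good partner $v$, its level, and $i=\lceil\|z-v\|^2\rceil$. By (3.8), some column satisfies

$$\|z-x\|^2\leq\|z\|^2e^{-2R-(2-o(1))\delta}.$$

The proportion of successful blocks is $1-o_P(1)$. Adding one column from each block to $s_0$ therefore gives

$$RSS(s)/RSS(s_0)\leq e^{-2R}\big(1-(2-o_P(1))\delta\big).$$

This is the reverse of (3.7). Fubini's theorem again provides deterministic designs. ■

The boundary of consistency follows. Put

$$Z_n=\max_{1\leq j\leq J}\frac{n\,\delta(j\ln p/n)}{j\ln n}.$$

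**THEOREM 3.3.** *Let $\gamma=1$.*

(i) *If $Z_n\to0$ and $\ln p=O(n^a)$ for some $a<1$, then mBIC is consistent. If also $p_0^2\ln p=O(n^a)$, then mBIC2 is consistent.*

(ii) *If $Z_n\to\infty$, then both criteria fail.*

For non-normal $F$, Theorem 3.4 shows that $Z_n\to0$ already implies $\ln p=O(n^a)$ for some $a<1$.

Proof. Part (ii) is Theorem 3.2 at a maximizing $j$. For (i) we first show that

$$\max_{j\leq J}\frac{W_j^+}{j\ln n}\to0\quad\text{in probability}.\tag{3.9}$$

Let $B=5\ln n$ and $\widetilde W_j=\sum_i\min(w_j(\epsilon_i),B)$. With probability tending to one, $\max_i\epsilon_i^2\leq8\ln n$, and then $\widetilde W_j=W_j$ for all $j$.

Put $\theta=1/(B+2)$. Lemma 3.2(b), (c) and the inequality $e^x\leq1+x+x^2$, valid for $x\leq1$, give $Ee^{\theta\widetilde W_j}\leq e^{2\theta n\delta_j}$. Hence, for fixed $\eta>0$ and large $n$,

$$P(\widetilde W_j>\eta j\ln n)\leq e^{-\eta j/12}\qquad(j\leq J).$$

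For each fixed $j$ this probability tends to zero, by (3.5) and $\widetilde W_j\leq W_j$. Dominated convergence for the sum over $j$ proves (3.9).

Now (3.6) gives $T_j\leq j(2\ln p+\ln\ln p+o_P(\ln n))$ uniformly in $j$. Under the respective assumptions this is smaller than the penalty increment of each criterion. Lemma 3.1 handles the other models. ■

It remains to evaluate $\delta$. Let $F$ be strictly subgaussian and not normal. The entire function $\Psi(\lambda)=Ee^{\lambda\epsilon-\lambda^2/2}$ is at most one on the real line and is not constant. So the first nonzero cumulant beyond the variance has even order $2m\geq4$ and a negative value $\kappa_{2m}$, and

$$\Psi(\lambda)=1+\frac{\kappa_{2m}}{(2m)!}\lambda^{2m}+O(|\lambda|^{2m+1})\qquad(\lambda\to0).\tag{3.10}$$

Call $F$ *separated* if $\sup_{|\lambda|\geq\lambda_0}\Psi(\lambda)<1$ for every $\lambda_0>0$. This condition comes from the central limit theory for strictly subgaussian distributions ([3], [4]). The use of Gauss quadrature in the next proof is borrowed from Wu and Verdú [19], who applied it to channel capacity.

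**THEOREM 3.4.** *Let $F$ be strictly subgaussian and not normal. As $R\to0$,*

$$(1+o(1))\frac{|\kappa_{2m}|}{(2m-1)!!}R^m\leq\delta(R)\leq2R^2.$$

*If $F$ is separated, then $\delta(R)=O(R^m)$. If it is separated and $m=2$, then $\delta(R)\sim|\kappa_4|R^2/3$.*

Proof. Let $\mathrm{He}_i$ be the monic Hermite polynomials. Let $Y$ have the law of the $m$-point Gauss quadrature for $\mathcal N(0,1)$. It is supported on the zeros of $\mathrm{He}_m$ and has normal moments up to order $2m-1$. Since $\mathrm{He}_{2m}-\mathrm{He}_m^2$ has degree below $2m$, we have $E\mathrm{He}_{2m}(Y)=-m!$. By (3.10), $E\mathrm{He}_{2m}(\epsilon)=\kappa_{2m}$.

Define $w,\iota,V$ by the formulas of Lemma 3.2, now with $d=1-r^2$ and with $Q$ the law of $rY$. Mehler's formula gives

$$e^{w(z)}=\sum_{i\geq0}\frac{r^i}{i!}\mathrm{He}_i(z)\,E\mathrm{He}_i(Y).$$

The variable $Y$ takes finitely many values. So, for $|r|\leq1/2$, each derivative in $r$ of $w(z)$ and of $E[\iota\,|\,\epsilon=z]$ is bounded by a polynomial in $|z|$. We may therefore integrate their Taylor expansions:

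$$Ew(\epsilon)=\frac{m!\,|\kappa_{2m}|}{(2m)!}r^{2m}+O(r^{2m+1}),\qquad R(r):=E\iota=\frac{r^2}2+O(r^3).$$

We have $I(\epsilon;V)\leq R(r)$, and (3.4) gives $R(r)+Ew(\epsilon)\leq-\frac12\ln E(\epsilon-V)^2$. Thus $\delta(R(r))\geq Ew(\epsilon)$. Since $R(r)$ is continuous, the lower bound follows. The bound $2R^2$ is in Lemma 3.2.

Now let $F$ be separated and let $V$ attain $D(R)$. Replacing $V$ by $E(\epsilon|V)$, we may assume that $t:=EV^2=1-D(R)\leq2R$. With $Z$ standard normal, put

$$M(v)=E\frac{\varphi_{1-t}(\epsilon-v)}{\varphi_1(\epsilon)}=E\Psi(v+\mathrm i\sqrt tZ).$$

The second equality is a Gaussian integral. Apply the Donsker–Varadhan inequality to $\ln[\varphi_{1-t}(\epsilon-V)/(\varphi_1(\epsilon)M(V))]$. It yields

$$\delta(R)\leq E\ln M(V).\tag{3.11}$$

For real $x,y$ we have $|\Psi(x+\mathrm iy)|\leq\Psi(x)e^{y^2/2}$. Hence $M(v)\leq\Psi(v)(1-t)^{-1/2}$. For any fixed $v_0>0$, separation gives $M(v)<1$ when $|v|\geq v_0$ and $t$ is small. The same bound on $|\Psi|$ and (3.10) give, for $|v|\leq1$,

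$$M(v)=1-\frac{|\kappa_{2m}|}{(2m)!}t^m\mathrm{He}_{2m}(v/\sqrt t)+O(|v|^{2m+1}+t^{m+1/2}).$$

Since $\mathrm{He}_{2m}(x)\geq x^{2m}/2-C$, a small $v_0$ gives $M(v)\leq1+Ct^m$ for all $v$. By (3.11), $\delta(R)=O(R^m)$.

For $m=2$ use $\mathrm{He}_4(x)=(x^2-1)^2-4(x^2-1)-2$. When $|v|\leq v_0$, also $|v|^5\leq2v_0((v^2-t)^2+t^2)$. So, for small $v_0$ and $t$, and all $v$,

$$M(v)-1\leq\frac{|\kappa_4|}{24}\big(4t(v^2-t)+2t^2\big)+C(v_0+\sqrt t)t^2.$$

Insert this in (3.11), use $EV^2=t\leq2R$, and let first $R$ and then $v_0$ tend to zero. ■

Every $m\geq2$ occurs. The quadrature variable $Y$ is bounded and symmetric, and by the error formula for Gauss quadrature its even moments are at most the normal ones. It is therefore strictly subgaussian and separated, with $\kappa_{2m}=-m!$. Uniform errors are separated for the same reason and have $\kappa_4=-6/5$.

**COROLLARY 3.1.** (i) *The statement "mBIC is consistent whenever $p_0\ln p=o(\sqrt n)$" holds if and only if $F$ is strictly subgaussian. The same is true for mBIC2 with $p_0^2\ln p=o(\sqrt n)$.*

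(ii) *For every strictly subgaussian $F$, mBIC is consistent if $p_0(\ln p)^2=o(n\ln n)$.*

(iii) *Let $F$ be strictly subgaussian and not normal. Both criteria fail if*

$$\frac{p_0^{m-1}(\ln p)^m}{n^{m-1}\ln n}\to\infty.$$

*If this ratio tends to zero, and either $m=2$ or $F$ is separated, then mBIC is consistent.*

(iv) *Let $p_0$ be fixed. Then mBIC is consistent at $\ln p\sim n^a$ for every $a\in(0,1)$ if and only if $F$ is normal.*

Proof. Parts (ii) and (iii), and the sufficiency in (i), follow by inserting the bounds on $\delta$ into Theorem 3.3. The necessity in (i) is Theorem 3.1 with fixed $p_0$ and $p$ a large power of $n$. In (iv), normal errors have $Z_n=0$. Every other distribution is excluded by Theorem 3.1, or by (iii) with $a>1-1/m$. ■

The last theorem shows that failure does not require a specially constructed design. Independent signs, which model unlinked markers in a backcross, are enough. Under our standing assumptions such a matrix satisfies the sparse Riesz condition of order $2k_n$ with probability tending to one [1].

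**THEOREM 3.5.** *Let $E\epsilon^6<\infty$, $\kappa_4=E\epsilon^4-3<0$ and $(\ln p)^2/(n\ln n)\to\infty$. Let the entries of $X$ be independent symmetric signs, independent of the errors. Then, whatever the nonzero coefficients,*

$$T_1\geq2\ln p+\Big(\frac23|\kappa_4|+o_P(1)\Big)\frac{(\ln p)^2}{n},$$

*and both criteria select $s_0$ with probability tending to zero.*

Proof. Let $a$ be the residual $(I_n-H(s_0))\boldsymbol\epsilon$, scaled so that $\|a\|^2=n$. Rosenthal's inequality gives $E\|H(s_0)\boldsymbol\epsilon\|_4^4=O(p_0)$ and $\sum a_i^6=O_P(n)$. In particular, $\mu:=n^{-1}\sum a_i^4\to3+\kappa_4$ in probability.

Condition on $a$. For a false column $\xi$, the sum $S=\xi^Ta$ has cumulant generating function $\Lambda(\theta)=\sum\ln\cosh(\theta a_i)$. Taylor's formula gives

$$r:=\frac{\Lambda'(\theta)}n=\theta-\frac{\mu\theta^3}3+O_P(\theta^5),\qquad \frac{\theta\Lambda'(\theta)-\Lambda(\theta)}n=\frac{\theta^2}2-\frac{\mu\theta^4}4+O_P(\theta^6).$$

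Choose $\theta>0$ with $\theta\Lambda'(\theta)-\Lambda(\theta)=\ln p-2\ln n$, so that $\theta^2\sim2(\ln p)/n$.

Under the exponential tilt with parameter $\theta$, the sum $S$ has mean $nr$ and variance $(1+o_P(1))n$. The third absolute central moments of its terms add up to $O(n)$. By the Berry–Esseen theorem, for a suitable $C$ the tilted probability of $0\leq S-nr\leq C$ is at least $n^{-1/2}$. Undoing the tilt gives $P(S\geq nr\,|\,a)\geq n/p$.

So, with probability tending to one, some false column has $S\geq nr$. Since $\|\xi\|^2=n$, adding it multiplies $RSS(s_0)$ by at most $1-r^2$. Therefore

$$T_1\geq-n\ln(1-r^2)=2\ln p-4\ln n+\frac{n\theta^4}{6}\big(3-\mu+o_P(1)\big),$$

which proves the claim. ■

## 4. DISCUSSION

Normality in the theorems of [15] can be replaced by strict subgaussianity and by nothing weaker. Over this class the growth condition for mBIC can be improved to $p_0(\ln p)^2=o(n\ln n)$, and uniform errors show that the order $n\ln n$ cannot be increased. In particular, for fixed $p_0$ the exponent $1/2$ in $\ln p=o(\sqrt n)$ is the largest one valid for the whole class. For separated errors with $m=2$, Theorems 3.2, 3.4 and 3.5 show that random signs are asymptotically least favourable for one added variable.

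The failure results apply equally to EBIC with parameter at most one, whose penalty increments do not exceed $j(2\ln p+\ln n)$. On the other hand, for strictly subgaussian errors, (3.3) and the argument of Lemma 3.1 show that any fixed increase of the coefficient $2$ in (2.2) restores consistency throughout $p_0\ln p=o(n)$. The barriers found here are thus the price of using exactly the Bonferroni coefficient.

We have not treated the critical case $Z_n\asymp1$, and we do not claim that the additional condition on $p_0^2\ln p$ for mBIC2 is sharp. For distributions with $m>2$ that are not separated, Theorem 3.3 still applies, but the exact order of $\delta$ remains to be computed.
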